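\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pto}{\xrightarrow{\P}}
\newcommand{\dto}{\xrightarrow{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Distributional Nearest-Neighbor Inference without Cross-Fitting:\\
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

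\begin{document}
\maketitle

\begin{abstract}
A heterogeneous treatment effect can be estimated from a locally weighted
moment equation whose nuisance functions are fitted on the same sample.
For distributional nearest-neighbor (DNN) weights and a stable learner,
\citet{J26} proves that the solution is asymptotically normal and that a
frozen-score jackknife estimates its covariance consistently. That proof relies
on a separate jackknife theorem for generalized $U$-statistics. We give a
short, self-contained proof of the full result that uses no $U$-statistic
theory. One Cauchy--Schwarz inequality for random subsets, applied twice,
reduces the jackknife to a weighted sum of squared residuals. Exchanging two
commuting projections controls the dependence caused by reusing the sample, so
neither the proof nor the assumptions involve fits that omit two observations.
\end{abstract}

\section{Introduction}\label{sec:intro}

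An economist who reports a treatment effect at a given age and income usually
adjusts for many other characteristics first. The adjustment can draw on the
whole sample, while the final comparison rests on the few observations near the
reported profile. When the same observations serve both purposes, a confidence
interval has to account for localization and for sample reuse.

\citet[Theorem~5.1]{J26} justifies such an interval for conditional moment
equations that are affine in the parameter and are localized by distributional
nearest neighbors (DNN). The most demanding part of the proof is consistency of
the jackknife covariance. It treats the oracle score average as a $U$-statistic
of growing order, bounds the variance and a higher moment of its first
projection, and invokes the jackknife theorem of \citet{J25}. A further
inequality, obtained from exact rank identities, carries the conclusion over to
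fitted scores.

In this paper, we prove the same theorem directly. Deleting observation $j$
removes its own term from the local average and perturbs the weights of all
other observations. We show that the sum of the squared perturbations is
negligible, for every configuration of the covariates. The reason is that a DNN
weight is the probability of being nearest within a random subsample, and one
deletion has little effect on an average over subsamples. The inequality that
expresses this fact also carries the conclusion over to fitted scores. What
remains of the jackknife is a weighted sum of conditionally independent squared
residuals, which converges by a variance bound.

We also shorten the treatment of sample reuse. Centering the full-sample score
errors by conditional expectations turns the bound on their covariances into a
one-line calculation with commuting projections. This calculation uses single
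deletions only, so the original assumptions on twice-deleted fits can be
dropped.

\paragraph{Related literature}
The closest work is \citet{J26}, which contains the only earlier proof of the
theorem known to us. We keep several of its ideas: the tail bound for
localization, the normal approximation conditional on covariates, the
one-deletion bound for squared errors, the essential supremum used for the mean
remainder, and the comparison of fitted and oracle jackknives through a pathwise
quadratic bound. DNN weights go back to \citet{Steele} and \citet{Biau}.
Jackknife theory for $U$-statistics starts from a leading sum of squares and a
negligible remainder, as we do. It was developed for fixed order by
\citet{Arvesen} and for growing order by \citet{Demirkaya} and \citet{J25},
with related infinitesimal-jackknife results in \citet{Peng}. The general
theorems cover many more statistics than our argument, which uses linearity in
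the scores.

Our two basic tools are known. Lemma~\ref{lem:subset} is the stability bound
for subbagging of \citet{SBWa,SBWb}, with a second moment in place of the
squared radius of the output set; \citet{Efron} uses a related projection
argument for bootstrap smoothing. The identity behind
Lemma~\ref{lem:projection} is the divergence isometry of
\citet[Theorem~2.9 of the arXiv version]{DH}. It is an operator form of the
double centering in \citet{CSA}, and \citet{FV} and \citet{BKZ} give moment
bounds of the same kind for stable algorithms. We prove both tools in a few
lines. Our contribution is the resulting proof of the theorem, in particular
the use of the subbagging bound conditional on one observation's inclusion in
the subsample (Lemma~\ref{lem:jackknife}).

Sections~\ref{sec:setup}--\ref{sec:conditions} describe the estimator and the
assumptions, and Section~\ref{sec:result} states the theorem and compares the
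two proofs. Appendices~\ref{app:lemmas} and~\ref{app:proofs} contain the
complete argument.

\section{Conditional Affine Equations}\label{sec:setup}

We work in the setting of \citet{J26}. The data $W_1,\dots,W_n$ are i.i.d.\
copies of an observation $W$ with values in $\mathcal W$. It includes
covariates $X\in\R^k$ and has a regular conditional distribution
$\mathsf P_u$ given $X=u$. For a parameter $a\in\R^p$ and a nuisance function
$\eta$, the score is
\[
  \psi(W;a,\eta)=B(W;\eta)a+b(W;\eta),\qquad
  B(W;\eta)\in\R^{p\times p},\quad b(W;\eta)\in\R^p.
\]
The dimensions $k,p$ and the reporting point $x\in\R^k$ do not depend on $n$.
We write $\bar B(u;\eta)$ and $\bar b(u;\eta)$ for chosen versions of the means
of $B$ and $b$ given $X=u$, with $\eta$ held fixed. All four maps are jointly
measurable. The symbol $\norm{\cdot}$ denotes the Euclidean or Frobenius norm,
and $C$ denotes a finite constant that is free of $n$ and may vary by line.

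Let $\eta_0$ be the true nuisance function. The target $\alpha_0(u)$ solves
$\bar B(u;\eta_0)\alpha_0(u)+\bar b(u;\eta_0)=0$, and we abbreviate
\[
  a_0=\alpha_0(x),\quad \Gamma=\bar B(x;\eta_0),\quad
  \psi_0(W)=\psi(W;a_0,\eta_0),\quad
  \bar\psi_0(u)=\bar B(u;\eta_0)a_0+\bar b(u;\eta_0).
\]
Given weights $w_i$ and a fit $\hat\eta$ trained on all observations, the
estimator is
\begin{equation}\label{eq:estimator}
  \hat\alpha=-\hat B^{-1}\sum_iw_i\,b(W_i;\hat\eta),\qquad
  \hat B=\sum_iw_i\,B(W_i;\hat\eta).
\end{equation}
Quantities involving $\hat B^{-1}$ receive arbitrary measurable values when
$\hat B$ is singular.

\section{DNN Weights as Selection Probabilities}\label{sec:weights}

Suppose the distances $\norm{X_i-x}$ are distinct, as they are almost surely
under Condition~\ref{cond:design} below. With the data held fixed, draw $S$
uniformly from the $s$-element subsets of $\{1,\dots,n\}$, and let $I$ be the
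member of $S$ whose covariate is nearest to $x$. Write $\P^*$ and $\E^*$ for
probability and expectation over this draw. The DNN weights of order $s$,
before and after deleting observation $j$, are
\begin{equation}\label{eq:weights}
  w_i=\P^*(I=i),\qquad w_i^{[-j]}=\P^*(I=i\mid j\notin S).
\end{equation}
The second formula holds because, given $j\notin S$, the set $S$ is a uniform
$s$-subset of the retained sample. Set
\[
  \lambda=\frac sn,\qquad N=\Bigl(\sum_iw_i^2\Bigr)^{-1},\qquad
  A(z)=\sum_iw_iz_i=\E^*z_I
\]
for any array $z=(z_1,\dots,z_n)$. A function $g$ of $W$ is identified with the
array of values $g(W_i)$. The observation of distance rank $r$ has weight
$\binom{n-r}{s-1}/\binom ns$, so the effective sample size $N$ is not random.

\section{Conditions for Inference}\label{sec:conditions}

\subsection{Design and oracle covariance}

\begin{condition}[Design]\label{cond:design}
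The law of $\norm{X-x}$ has no atoms. For some $r_0,c_0>0$, we have
$\P(\norm{X-x}\le r)\ge c_0r^k$ whenever $0<r\le r_0$. On
$\calB_0=\{u:\norm{u-x}\le r_0\}$, the functions $\bar B(\cdot;\eta_0)$ and
$\bar b(\cdot;\eta_0)$ are H\"older continuous with exponent $\beta\in(0,1]$,
and $\Gamma$ is invertible. The order $s=s_n$ is nonrandom and satisfies
\[
  s\to\infty,\qquad s/n\to0,\qquad \sqrt{n/s}\;s^{-\beta/k}\to0.
\]
\end{condition}

We decrease $r_0$ until $\bar B(u;\eta_0)^{-1}$ exists and is bounded on
$\calB_0$. Since $\bar\psi_0(x)=0$ and
$\alpha_0(u)-a_0=-\bar B(u;\eta_0)^{-1}\bar\psi_0(u)$, it follows that
\begin{equation}\label{eq:holder}
  \norm{\bar\psi_0(u)}+\norm{\alpha_0(u)-a_0}\le C\norm{u-x}^\beta,
  \qquad u\in\calB_0.
\end{equation}

\begin{condition}[Oracle covariance]\label{cond:oracle}
Some version of $u\mapsto\Var(\psi_0(W)\mid X=u)$ is continuous at $x$, and its
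value $\Sigma$ at $x$ is positive definite.
\end{condition}

\subsection{Prediction accuracy and single deletions}

For $y\in\mathcal W$, measure the discrepancy between two nuisance functions by
\[
  e(y;\eta,\eta')=\norm{B(y;\eta)-B(y;\eta')}+\norm{b(y;\eta)-b(y;\eta')}.
\]
Let $d_B(u;\eta)$ and $d_b(u;\eta)$ be jointly measurable versions of the
$L^2$ norms, given $X=u$, of $B(W;\eta)-B(W;\eta_0)$ and
$b(W;\eta)-b(W;\eta_0)$. The mean remainder, which Neyman orthogonality makes
small in applications, is
\[
  R(u;\eta)=\{\bar B(u;\eta)-\bar B(u;\eta_0)\}\alpha_0(u)
            +\bar b(u;\eta)-\bar b(u;\eta_0).
\]
These quantities are restricted on a window
$\calB_n=\{u:\norm{u-x}\le(A_L\log n/s)^{1/k}\}$, with a constant $A_L>0$.
Condition~\ref{cond:design} implies $n=o(s^{1+2\beta/k})$, so the radius of
$\calB_n$ tends to zero.

\begin{condition}[Learner]\label{cond:learner}
Let $U$ be a random seed independent of the data. The fit $\hat\eta$ is a
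measurable function of $(U,W_1,\dots,W_n)$, and for each $j$ the fit
$\hat\eta^{[-j]}$ is a measurable function of $U$ and $(W_i)_{i\ne j}$. The
following hold for all large $n$.
\begin{enumerate}
\item[(a)] For a fixed $M<\infty$, almost surely,
$\sup_y\{\norm{B(y;\eta)}+\norm{b(y;\eta)}\}\le M$ when $\eta$ is $\eta_0$,
$\hat\eta$ or any $\hat\eta^{[-j]}$.
\item[(b)] For a nonrandom $\delta_n\ge0$ and an event
$E_n\in\sigma(U,W_1,\dots,W_n)$, we have
$\max_j\sup_y e(y;\hat\eta,\hat\eta^{[-j]})\le\delta_n$ on $E_n$.
\item[(c)] The constant $A_L$ is such that
$\E\sum_iw_i\mathbf 1\{X_i\notin\calB_n\}=O(n^{-L})$ for some $L>1$.
\item[(d)] Random variables $\rho_n$ and $t_n$ satisfy, for all $j$ and all
$u\in\calB_n$,
\[
  d_B(u;\hat\eta^{[-j]})+d_b(u;\hat\eta^{[-j]})\le\rho_n,\qquad
  \norm{R(u;\hat\eta)}\le t_n.
\]
\end{enumerate}
Finally, $\E\rho_n^2\to0$, $\sqrt N\,t_n\pto0$, $\sqrt N\,\delta_n\to0$ and
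$N\,\P(E_n^c)\to0$.
\end{condition}

Every requirement above is contained in Conditions~4.1--4.3 of \citet{J26}. In
particular, the envelope at $\eta_0$ in (a) is part of the original
Condition~4.3, and the suprema called $\rho_n$ and $t_n$ there satisfy (d). We
have left out the requirements that our proof does not use. These include the
upper small-ball bound, continuity of the prediction norms, all assumptions on
twice-deleted fits, and the oracle moment bounds, which follow from (a).

\section{Covariance Estimation and Inference}\label{sec:result}

\subsection{The frozen-score jackknife}

The jackknife keeps the fitted scores
$\hat\psi_i=\psi(W_i;\hat\alpha,\hat\eta)$ fixed and recomputes only the
weights. Its pseudo-values are
$Q_j=nA(\hat\psi)-(n-1)\sum_{i\ne j}w_i^{[-j]}\hat\psi_i$, with average
$\bar Q$, and the covariance estimators are
\begin{equation}\label{eq:covariance}
  \hat\Sigma=\frac{N}{n(n-1)}\sum_j(Q_j-\bar Q)(Q_j-\bar Q)^\top,\qquad
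  \hat\Omega=\hat B^{-1}\hat\Sigma\hat B^{-\top}.
\end{equation}

\subsection{Pointwise inference}

The next statement has all the conclusions of \citet[Theorem~5.1]{J26}.

\begin{theorem}[Pointwise inference]\label{thm:main}
Under Conditions~\ref{cond:design}--\ref{cond:learner}, $\hat B$ is invertible
with probability tending to one, and
\begin{equation}\label{eq:linear}
  \sqrt N(\hat\alpha-a_0)
  =-\Gamma^{-1}\sqrt N\sum_iw_i\psi_0(W_i)+o_\P(1).
\end{equation}
With $\Omega=\Gamma^{-1}\Sigma\Gamma^{-\top}$ and any fixed nonzero
$c\in\R^p$,
\[
  \sqrt N(\hat\alpha-a_0)\dto\mathcal N(0,\Omega),\qquad
  \hat\Omega\pto\Omega,\qquad
  \frac{\sqrt N\,c^\top(\hat\alpha-a_0)}{(c^\top\hat\Omega c)^{1/2}}
  \dto\mathcal N(0,1).
\]
\end{theorem}

The covariance argument starts from the change in a weighted average when
observation $j$ is deleted,
\begin{equation}\label{eq:split}
  G_j(z)=A(z)-\sum_{i\ne j}w_i^{[-j]}z_i
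        =w_jz_j+\sum_{i\ne j}\kappa_{ij}z_i,\qquad
  \kappa_{ij}=w_i-w_i^{[-j]}.
\end{equation}
The diagonal coefficients satisfy $N\sum_jw_j^2=1$, whereas
Lemma~\ref{lem:jackknife} shows that $N\sum_{i\ne j}\kappa_{ij}^2=O(s/n)$. For
residuals that are independent and centered given the covariates, only the
diagonal therefore contributes in the limit. Table~\ref{tab:compare} lists the
steps at which the two proofs differ.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.17\linewidth}
>{\raggedright\arraybackslash}p{0.47\linewidth}
>{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
\hline
Step & \citet{J26} & This paper\\
\hline
Effective size
& Geometric approximation of the rank weights and a Riemann-sum limit
& The bound $1\le N\lambda\le2$ (Lemma~\ref{lem:weights})\\[0.4em]
Sample reuse
& Twice-deleted fits, three conditional cancellations, and pairwise radii built
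from conditional failure probabilities
& Exchange of two projections (Lemma~\ref{lem:projection})\\[0.4em]
Fitted-score jackknife
& Prefix, diagonal and suffix bounds with exact rank moments
& Cauchy--Schwarz for random subsets (Lemma~\ref{lem:subset})\\[0.4em]
Oracle jackknife
& Hoeffding decomposition, first-projection moments, variance calibration,
polarization, and \citet[Theorem~3.3]{J25}
& The same inequality, given $i\in S$ (Lemma~\ref{lem:jackknife})\\
\hline
\end{tabular}
\caption{Steps of the original proof and their replacements.}
\label{tab:compare}
\end{table}

\section{Conclusion}

Pointwise DNN inference with a full-sample nuisance fit can be established by
second-moment calculations and a normal approximation for bounded independent
summands. The learner has to be stable only under one deletion from the full
sample. The jackknife is consistent because it is asymptotically equivalent to
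the sum of squared residuals with squared weights. Our argument concerns the
inference theorem itself. We do not revisit the auxiliary results of
\citet{J26} that go beyond it, such as the oracle limit for unbounded scores
and the verification of particular learners.

\appendix
\section{Technical Lemmas}\label{app:lemmas}

\subsection{Notation and conditioning}

Conditions~\ref{cond:design}--\ref{cond:learner} are in force. We take $n$
large enough that $2\le s\le n/2$ and the radius of $\calB_n$ is at most
$\min(r_0,1)$. Relations between random variables hold almost surely. All
localization errors will be bounded by multiples of
\[
  \ell_i=\norm{X_i-x}^\beta\,\mathbf 1\{X_i\in\calB_n\}
         +\mathbf 1\{X_i\notin\calB_n\}\in[0,1].
\]

Let $\calX=\sigma(X_1,\dots,X_n)$ and $\calF_i=\sigma(U,X_i,(W_j)_{j\ne i})$.
On square-integrable functions of $(U,W_1,\dots,W_n)$, define the orthogonal
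projections
\[
  \Pi_i=\E[\,\cdot\mid\calF_i],\qquad D_i=\mathrm{Id}-\Pi_i.
\]
By independence, $\Pi_i$ integrates the argument $W_i$ against
$\mathsf P_{X_i}$ and leaves the other arguments fixed. Fubini's theorem gives
$\Pi_i\Pi_j=\Pi_j\Pi_i$, and hence $D_iD_j=D_jD_i$. Because
$\calX\subset\calF_i$, functions of the weights can be moved through $\Pi_i$
and $D_i$.

The fit $\hat\eta^{[-i]}$ is $\calF_i$-measurable and independent of $W_i$.
Thus, if $\bar g(u;\eta)$ is any jointly measurable version of
$\E[g(W;\eta)\mid X=u]$, Fubini's theorem also gives
\begin{equation}\label{eq:substitute}
  \Pi_i\,g(W_i;\hat\eta^{[-i]})=\bar g(X_i;\hat\eta^{[-i]})
\end{equation}
whenever $g$ is jointly measurable and $g(W_i;\hat\eta^{[-i]})$ is bounded.

\subsection{Weights and local averages}

\begin{lemma}[Effective size and localization]\label{lem:weights}
We have $\max_iw_i\le\lambda$, $1\le N\lambda\le2$ and
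$\sqrt N\,\E A(\ell)\to0$.
\end{lemma}

\begin{proof}
First, $w_i\le\P^*(i\in S)=\lambda$, so $1/N\le\lambda$. Let $K$ be the
distance rank of $I$, and let $K'$ be an independent copy. Given $K\ge r$, the
subsample is uniform on the ranks $r,\dots,n$ and contains rank $r$ with
probability at least $\lambda$. Hence
\[
  \frac1N=\sum_r\P^*(K=r)^2\ge\lambda\sum_r\P^*(K=r)\,\P^*(K\ge r)
  =\lambda\,\P^*(K'\ge K)\ge\frac\lambda2.
\]
Next, each subsample consists of $s$ i.i.d.\ observations. For $r\le r_0$, its
nearest member lies farther than $r$ from $x$ with probability at most
$e^{-c_0sr^k}$. Together with Condition~\ref{cond:learner}(c), this gives
\[
  \E A(\ell)\le\int_0^{r_0}\beta r^{\beta-1}e^{-c_0sr^k}\,dr+O(n^{-L})
  =O(s^{-\beta/k}+n^{-L}).
\]
Multiply by $\sqrt N\le\sqrt{2n/s}$ and use Condition~\ref{cond:design}.
\end{proof}

\begin{lemma}[Local law of large numbers]\label{lem:lln}
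Let $g(W)$ be bounded and real, and suppose that a version $\bar g(u)$ of
$\E[g(W)\mid X=u]$ is continuous at $x$. Then $\sum_iw_ig(W_i)$ and
$N\sum_iw_i^2g(W_i)$ both converge to $\bar g(x)$ in $L^1$.
\end{lemma}

\begin{proof}
Let $\omega_i$ stand for $w_i$ or for $Nw_i^2$. In both cases
$\sum_i\omega_i=1$ and $\omega_i\le2w_i\le2\lambda$. Given $\calX$, the sum
$\sum_i\omega_i\{g(W_i)-\bar g(X_i)\}$ has mean zero and variance at most
$C\lambda$. For every $\tau>0$, continuity and boundedness provide a constant
$C_\tau$, free of $n$, with $|\bar g(X_i)-\bar g(x)|\le\tau+C_\tau\ell_i$. The
$L^1$ error is therefore at most $C\sqrt\lambda+\tau+2C_\tau\E A(\ell)$. Let
$n\to\infty$ and then $\tau\to0$.
\end{proof}

\subsection{Centering by commuting projections}

\begin{lemma}[Weighted stable sums]\label{lem:projection}
Let the vectors $f_1,\dots,f_n$ and the scalar $\Delta$ be bounded measurable
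functions of $(U,W_1,\dots,W_n)$. Suppose that for all $i\ne j$ there is an
$\calF_j$-measurable $f_i^{[-j]}$ with $\norm{f_i-f_i^{[-j]}}\le\Delta$. Then
\[
  \E\Bigl\lVert\sum_iw_iD_if_i\Bigr\rVert^2
  \le\lambda\,\E A(\norm f^2)+\E\Delta^2.
\]
\end{lemma}

\begin{proof}
Expand the square in the inner product $\langle F,G\rangle=\E F^\top G$. The
$i$th diagonal term is at most $\E[w_i^2\norm{f_i}^2]\le
\lambda\E[w_i\norm{f_i}^2]$. For $i\ne j$, put $\gamma=\sqrt{w_iw_j}$. The
projections are self-adjoint and commute, and $D_j$ annihilates
$\gamma f_i^{[-j]}$. The $(i,j)$ term is thus
\[
  \langle D_i\gamma f_i,D_j\gamma f_j\rangle
  =\langle D_j\gamma f_i,D_i\gamma f_j\rangle
  =\bigl\langle D_j\gamma(f_i-f_i^{[-j]}),\,D_i\gamma(f_j-f_j^{[-i]})\bigr\rangle
  \le\E[w_iw_j\Delta^2],
\]
by Cauchy--Schwarz and because projections are contractions. Now use
$\sum_{i\ne j}w_iw_j\le1$.
\end{proof}

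\subsection{Deletion from a random subset}

\begin{lemma}[Subset inequality]\label{lem:subset}
Let $T$ be a uniform $q$-subset of a set of $m$ indices, where $1\le q\le m/2$.
For every vector-valued function $\varphi=\varphi(T)$,
\[
  \sum_j\bigl\lVert\E[\varphi\mid j\notin T]-\E\varphi\bigr\rVert^2
  \le\frac{4q}{m}\,\E\norm\varphi^2.
\]
\end{lemma}

\begin{proof}
Both sides add over coordinates, so let $\varphi$ be real. Put
$\xi_j=\mathbf 1\{j\notin T\}$ and $\theta=\E\xi_j=1-q/m$. The $j$th difference
on the left is $h_j=\Cov(\varphi,\xi_j)/\theta$. Since $\sum_j\xi_j$ is
constant, $\sum_jh_j=0$ and, by symmetry,
$\Cov(\xi_i,\xi_j)=-\theta(1-\theta)/(m-1)$ for $i\ne j$. With
$H=\sum_jh_j^2$, Cauchy--Schwarz gives
\[
  (\theta H)^2=\Cov\Bigl(\varphi,\sum_jh_j\xi_j\Bigr)^2
  \le\E\varphi^2\cdot\Var\Bigl(\sum_jh_j\xi_j\Bigr)
  =\E\varphi^2\cdot\frac m{m-1}\,\theta(1-\theta)H.
\]
The claim follows from $m/(m-1)\le2$ and $\theta\ge1/2$.
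\end{proof}

\begin{lemma}[Jackknife coefficients]\label{lem:jackknife}
For every vector array $z$, the quantities in \eqref{eq:split} satisfy,
pathwise,
\[
  \sum_jG_j(z)=0,\qquad
  N\sum_j\norm{G_j(z)}^2\le8A(\norm z^2),\qquad
  N\sum_i\sum_{j\ne i}\kappa_{ij}^2\le68\lambda.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:weights}, $G_j(z)=\E^*z_I-\E^*[z_I\mid j\notin S]$. These
differences sum to zero because every subsample omits exactly $n-s$ indices.
Lemma~\ref{lem:subset} with $\varphi(S)=z_I$ and the bound $N\lambda\le2$ give
the second claim.

For the third, fix $i$ and let $p_i=\P^*(I=i\mid i\in S)$ and
$p_{ij}=\P^*(I=i\mid i\in S,\ j\notin S)$. Then $w_i=sp_i/n$ and
$w_i^{[-j]}=sp_{ij}/(n-1)$, so
\[
  \kappa_{ij}=\frac s{n-1}(p_i-p_{ij})-\frac{w_i}{n-1}.
\]
Given $i\in S$, the set $S\setminus\{i\}$ is a uniform $(s-1)$-subset of the
other $n-1$ indices, and $(s-1)/(n-1)\le\lambda$. Applying
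Lemma~\ref{lem:subset} to this set, with $\varphi=\mathbf 1\{I=i\}$, yields
\[
  \sum_{j\ne i}(p_i-p_{ij})^2\le4\lambda p_i=4w_i.
\]
Since $s/(n-1)\le2\lambda$, $w_i\le\lambda$ and $1/(n-1)\le\lambda$,
\[
  \sum_{j\ne i}\kappa_{ij}^2\le2(2\lambda)^2\cdot4w_i+\frac{2w_i^2}{n-1}
  \le34\lambda^2w_i.
\]
Sum over $i$ and use $N\lambda\le2$ once more.
\end{proof}

\section{Proof of the Theorem}\label{app:proofs}

\subsection{The oracle score}

Define $\varepsilon_i=\psi_0(W_i)-\bar\psi_0(X_i)$. These residuals are bounded
by a constant, and given $\calX$ they are independent with mean zero. By
\eqref{eq:holder} inside the window and the envelope outside it,
\begin{equation}\label{eq:residual}
  \norm{\psi_0(W_i)-\varepsilon_i}\le C\ell_i.
\end{equation}

\begin{proposition}[Oracle limits]\label{prop:oracle}
The matrix $\Sigma_n=N\sum_jw_j^2\varepsilon_j\varepsilon_j^\top$ converges to
$\Sigma$ in $L^1$, and $\sqrt N\,A(\psi_0)\dto\mathcal N(0,\Sigma)$.
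\end{proposition}

\begin{proof}
The first claim is Lemma~\ref{lem:lln}, applied to each entry under
Condition~\ref{cond:oracle}. For the second, \eqref{eq:residual} and
Lemma~\ref{lem:weights} allow us to replace $\psi_0$ by $\varepsilon$. Fix
$c\in\R^p$, and put $Z_j=\sqrt N\,w_jc^\top\varepsilon_j$ and
$\sigma_j^2=\E[Z_j^2\mid\calX]$. Then $|Z_j|\le C\sqrt N\,w_j\le C\sqrt\lambda$.
By Taylor's theorem, $\E[e^{\mathrm iZ_j}\mid\calX]$ and $e^{-\sigma_j^2/2}$
differ by at most $C\sqrt\lambda\,Nw_j^2$. Both have modulus at most one, so
taking products gives
\[
  \Bigl|\E\bigl[e^{\mathrm i\sum_jZ_j}\bigm|\calX\bigr]
        -e^{-\sum_j\sigma_j^2/2}\Bigr|\le C\sqrt\lambda\to0.
\]
Moreover, $\sum_j\sigma_j^2=c^\top\E[\Sigma_n\mid\calX]c\to c^\top\Sigma c$ in
$L^1$. The characteristic function of $\sqrt N\,A(\varepsilon)$ at $c$
therefore tends to $e^{-c^\top\Sigma c/2}$.
\end{proof}

\subsection{The nuisance error}

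\begin{proposition}[Negligible nuisance error]\label{prop:nuisance}
Let $e_i=e(W_i;\hat\eta,\eta_0)$ and $f_i=\psi(W_i;a_0,\hat\eta)-\psi_0(W_i)$.
Then $\E A(e^2)\to0$ and $\sqrt N\,A(f)\pto0$.
\end{proposition}

\begin{proof}
Put $\Delta=\delta_n+2M\mathbf 1_{E_n^c}$. Condition~\ref{cond:learner} gives
$N\,\E\Delta^2\to0$ and $\sup_ye(y;\hat\eta,\hat\eta^{[-j]})\le\Delta$ for
every $j$. Define $e_i^{[-j]}$ and $f_i^{[-j]}$ by using $\hat\eta^{[-j]}$ in
place of $\hat\eta$. For all $i$ and $j$, including $j=i$,
\begin{equation}\label{eq:increments}
  \norm{f_i}\le Ce_i,\qquad e_i\le e_i^{[-j]}+\Delta,\qquad
  \norm{f_i-f_i^{[-j]}}\le C\Delta.
\end{equation}

\emph{Squared error.} If $X_i\in\calB_n$, the conditional Minkowski inequality,
\eqref{eq:substitute} and Condition~\ref{cond:learner}(d) give
$\Pi_i[(e_i^{[-i]})^2]\le\rho_n^2$. Otherwise this quantity is at most
$4M^2=4M^2\ell_i$. Consequently,
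\[
  \E A(e^2)\le2\E\Delta^2+2\E\rho_n^2+8M^2\,\E A(\ell)\to0.
\]

\emph{Centered part.} Write $A(f)=\sum_iw_iD_if_i+\sum_iw_i\Pi_if_i$. For
$j\ne i$, the variable $f_i^{[-j]}$ is $\calF_j$-measurable.
Lemma~\ref{lem:projection}, \eqref{eq:increments} and $N\lambda\le2$ give
\[
  N\,\E\Bigl\lVert\sum_iw_iD_if_i\Bigr\rVert^2
  \le C\,\E A(e^2)+CN\,\E\Delta^2\to0.
\]

\emph{Mean part.} If $X_i\in\calB_n$, then \eqref{eq:substitute} and the
definition of $R$ give
\[
  \Pi_if_i^{[-i]}=R(X_i;\hat\eta^{[-i]})
  +\{\bar B(X_i;\hat\eta^{[-i]})-\bar B(X_i;\eta_0)\}\{a_0-\alpha_0(X_i)\}.
\]
The second term has norm at most $C\ell_i$, by the envelope and
\eqref{eq:holder}. For the first, let $R_\infty(\eta)$ be the $P_X$-essential
supremum of $\norm{R(\cdot;\eta)}$ over $\calB_n$, where $P_X$ is the law of
$X$. It is measurable in $\eta$, being a limit of $L^q$ norms. Any fixed
$\eta,\eta'$ obeying the envelope satisfy
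$\norm{R(u;\eta)-R(u;\eta')}\le C\sup_ye(y;\eta,\eta')$ for $P_X$-almost every
$u\in\calB_n$. Hence, on $\{X_i\in\calB_n\}$,
\[
  \norm{R(X_i;\hat\eta^{[-i]})}\le R_\infty(\hat\eta^{[-i]})
  \le R_\infty(\hat\eta)+C\Delta\le t_n+C\Delta,
\]
where the first inequality holds almost surely because $X_i$ is independent of
$\hat\eta^{[-i]}$. If $X_i\notin\calB_n$, the envelope gives
$\norm{\Pi_if_i^{[-i]}}\le C=C\ell_i$. Combining the two cases with
\eqref{eq:increments},
\[
  \Bigl\lVert\sum_iw_i\Pi_if_i\Bigr\rVert
  \le t_n+C\Bigl\{\Delta+A(\ell)+\sum_iw_i\Pi_i\Delta\Bigr\}.
\]
The expression in braces has mean $2\E\Delta+\E A(\ell)=o(N^{-1/2})$, and
$\sqrt N\,t_n\pto0$. Markov's inequality finishes the proof.
\end{proof}

\subsection{The estimator and its jackknife}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Expansion and normality.} Lemma~\ref{lem:lln} gives
$\sum_iw_iB(W_i;\eta_0)\pto\Gamma$. This average differs from $\hat B$ by at
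most $A(e)\le A(e^2)^{1/2}=o_\P(1)$. Thus $\hat B\pto\Gamma$, and $\hat B$ is
invertible with probability tending to one. On that event,
\eqref{eq:estimator} gives
\[
  \sqrt N(\hat\alpha-a_0)=-\hat B^{-1}\sqrt N\,\{A(\psi_0)+A(f)\}.
\]
Propositions~\ref{prop:oracle} and~\ref{prop:nuisance} now yield
\eqref{eq:linear} and the limit $\mathcal N(0,\Omega)$. Since
$N\ge n/s\to\infty$, we also have $\hat\alpha\pto a_0$.

\emph{Covariance.} The pseudo-values are $Q_j=A(\hat\psi)+(n-1)G_j(\hat\psi)$,
and the $G_j(\hat\psi)$ sum to zero. By \eqref{eq:covariance},
\eqref{eq:split} and linearity of $G_j$,
\[
  \frac n{n-1}\hat\Sigma
  =N\sum_j(w_j\varepsilon_j+\zeta_j)(w_j\varepsilon_j+\zeta_j)^\top,\qquad
  \zeta_j=\sum_{i\ne j}\kappa_{ij}\varepsilon_i+G_j(\hat\psi-\varepsilon).
\]
Lemma~\ref{lem:jackknife} controls both parts of $\zeta_j$. The $\kappa_{ij}$
are $\calX$-measurable, and the residuals are conditionally independent and
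centered, so
\[
  \E\Bigl[N\sum_j\Bigl\lVert\sum_{i\ne j}\kappa_{ij}\varepsilon_i\Bigr\rVert^2
  \Bigm|\calX\Bigr]\le CN\sum_j\sum_{i\ne j}\kappa_{ij}^2\le C\lambda\to0.
\]
Next,
$\hat\psi_i-\varepsilon_i=f_i+B(W_i;\hat\eta)(\hat\alpha-a_0)
+\{\psi_0(W_i)-\varepsilon_i\}$. Using \eqref{eq:residual},
\eqref{eq:increments} and $\ell_i^2\le\ell_i$,
\[
  N\sum_j\norm{G_j(\hat\psi-\varepsilon)}^2
  \le8A(\norm{\hat\psi-\varepsilon}^2)
  \le C\{A(e^2)+\norm{\hat\alpha-a_0}^2+A(\ell)\}\pto0.
\]
Therefore $V_n=N\sum_j\norm{\zeta_j}^2\pto0$. Since
$N\sum_jw_j^2\norm{\varepsilon_j}^2\le C$, Cauchy--Schwarz gives
\[
  \Bigl\lVert\frac n{n-1}\hat\Sigma-\Sigma_n\Bigr\rVert
  \le C\sqrt{V_n}+V_n\pto0.
\]
By Proposition~\ref{prop:oracle}, $\hat\Sigma\pto\Sigma$, and hence
$\hat\Omega\pto\Omega$. Finally, $c^\top\Omega c>0$ for $c\ne0$, so Slutsky's
theorem gives the studentized limit.
\end{proof}

\end{document}
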